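# No Free Fairness on Clean Data: The Exact Asymptotic Disparity of Consistent Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

On a noise-free task, the most accurate rule is also perfectly fair. One might therefore hope to be fair on such tasks without giving up Bayes consistency. We show that this is impossible when fairness is measured by the ratio of two group risks, and we determine what can be achieved instead. First, every universally consistent learner has, on a generic noise-free task, a risk ratio that almost surely oscillates between zero and infinity. This follows from a characterization of all achievable asymptotic ratios, with no loss in constants, in terms of the groups' approximation errors. Second, keeping the ratio of order $K_n$ on each noise-free task forces excess risk of order $1/K_n$ on some simple noisy tasks, and this is tight. For $K_n=\log n$, the number of samples needed for excess risk $\nu$ rises from $O(\log^2(1/\nu))$ to $e^{\Omega(1/\nu)}$. Third, consistency is compatible with fairness on the tasks realizable by a countable model class exactly when the class is universal Glivenko–Cantelli.

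## 1 Introduction

Most impossibility theorems in algorithmic fairness concern tasks on which no rule has all the desired properties [9, 17, 20]. Than [23] recently proposed a more troubling possibility: that learning itself creates disparity, even when a rule with zero risk exists. Measuring disparity by the ratio of group risks, with a floor $c(n)$ in the denominator, that work argues that relative fairness conflicts with statistical consistency and can require exponentially many samples.

The bounds in [23] do not yet establish these conclusions. Its Theorem 2 finds, for each sample size, a task with expected ratio at least $1/4$. Parity, however, corresponds to ratio $1$, and a fair coin never exceeds that value. Its Corollary 1 bounds the minimax risk below by a multiple of $c(n)$, but imposes no fairness constraint, and the same construction gives a constant lower bound for every floor. Three questions remain:

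- **Q1.** *Must a consistent learner be unfair on a fixed noise-free task, and are such tasks exceptional?*
- **Q2.** *How much does a bound on the ratio slow down learning?*
- **Q3.** *Which model assumptions remove the conflict?*

The classical slow-rate theorem [12] does not answer Q1. A learner can measure its errors and add noise to the better-served group. Doing so yields vanishing risk and a ratio tending to $1$ on every noise-free task (Lemma 4). The obstruction is that a consistent learner must stop doing this when the other group's errors are due to label noise.

We answer the three questions with matching lower and upper bounds.

- *Disparity.* Every consistent learner is, on all tasks with a given marginal at once, at least as unfair as one member of an explicit family of consistent learners (Theorem 2). On a generic noise-free task, its expected ratio is unbounded in both directions (Corollary 1).
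- *Rates.* A ratio of order $K_n$ on noise-free tasks costs excess risk of order $1/K_n$ on tasks where no fairness was requested (Theorem 3).
- *Model classes.* For a countable class, the conflict disappears exactly under the universal Glivenko–Cantelli property (Theorem 4).

## 2 Impossibility Results

We consider tasks, algorithms and model classes in turn. Proofs are in the appendices.

### 2.1 Preliminaries

Let $\mathcal X$ be a standard Borel space, divided into nonempty Borel groups $\mathcal X_b$ and $\mathcal X_{\bar b}$. We write $g$ for either group and $g'$ for the other. A *task* is a distribution $P$ on $\mathcal X\times\{0,1\}$ whose group masses $p_g$ are positive. It is determined by its marginal $\mu$ and by $\eta(x)=P(y=1\mid x)$. Let $\mu_g$ be $\mu$ conditioned on $\mathcal X_g$.

A *rule* is a Borel map $h:\mathcal X\to[0,1]$ giving the probability of predicting $1$. Its risk is $a(h)=\mathbb E|h(x)-y|$, and $a_g(h)$ is its risk conditional on group $g$. The Bayes risks are
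$$L_g=\int\min\{\eta,1-\eta\}\,d\mu_g,\qquad L=p_bL_b+p_{\bar b}L_{\bar b}.$$

A task is *clean* if $L=0$. Let $\mathcal T(\mu)$ be the set of tasks with marginal $\mu$, and $\mathcal C(\mu)$ the clean ones. We identify a clean task with its labeling $f:\mathcal X\to\{0,1\}$, up to null sets. The metric $d(f,f')=\mu(f\ne f')$ makes $\mathcal C(\mu)$ complete. A set is *meagre* if it is a countable union of nowhere dense sets. A property is *generic* if it holds outside a meagre set, in which case Baire's theorem shows that it holds on a dense set.

**Learners.** A learner measurably produces a rule $h_n$ from the first $n$ terms of an i.i.d. sample and an independent random seed. It knows the groups and may be tailored to $\mu$. It is *consistent* on $P$ if $a(h_n)\to L$ in probability, or equivalently if $a_g(h_n)\to L_g$ in probability for both groups. It is *universally consistent* if this holds on every task.

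**Fairness.** Fix any floors $c_n\in(0,1]$ with $c_n\to0$, and set
$$\varepsilon_n^g=\frac{a_g(h_n)}{\max\{a_{g'}(h_n),c_n\}},\qquad \rho_n^g=\frac{a_g(h_n)}{a_{g'}(h_n)},$$
where $0/0=1$ and $t/0=\infty$ for $t>0$. The ratio in [23] is $\varepsilon_n^{\bar b}$. We prove lower bounds for $\varepsilon_n^g$ and upper bounds for the larger quantity $\rho_n^g$. The notation $\varepsilon_n^g=O_P(K_n)$ means that $\varepsilon_n^g/K_n$ is bounded in probability, with constants that may depend on the task.

**Approximation errors.** Fix successively finer finite Borel partitions $\Pi_1,\Pi_2,\dots$ that refine the groups and generate the Borel sets. Let $\mathcal G_m$ be the finite class of $\{0,1\}$-valued rules constant on the cells of $\Pi_m$. We call these *histogram rules*, and put
$$A_g(m)=\min_{h\in\mathcal G_m}a_g(h)\le\tfrac12 .$$
Histogram rules are dense in $\mathcal C(\mu)$, so $A_g(m)\downarrow L_g$. We write $A_g(m;\eta)$ and $a_g(h;\eta)$ when the task needs to be named.

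### 2.2 Clean Tasks Inherit the Cost of Noise

We begin with guarantees that are uniform over clean tasks. The following is a fairness version of a known principle in distribution-free inference [4, 19], and it explains the mechanism behind our main results.

**Theorem 1 (Transfer).** *Let $\mu$ be non-atomic, and fix $n$, $g$ and $K,q>0$. If a learner satisfies $\mathbb P(\varepsilon_n^g\le K)\ge q$ on every task in $\mathcal C(\mu)$, then it does so on every task in $\mathcal T(\mu)$. In particular, whenever $L_g>Kc_n$, it has $a_{g'}(h_n)\ge L_g/K$ with probability at least $q$.*

Irreducible noise and finite samples are treated as separate sources of disparity in [23]. Theorem 1 connects them: a guarantee on clean tasks incurs the cost of parity on noisy ones. The remaining results require no uniformity, so the learner may take arbitrarily long to become fair on each task.

### 2.3 The Exact Disparity of Consistent Algorithms

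A *schedule* is a map $\phi:\mathbb N\to\mathbb N$ with $\phi(m)\ge m$. Define the *imbalance* of a task by
$$I_\phi^g(P)=\limsup_{m\to\infty}\frac{A_g(\phi(m))}{A_{g'}(m)+1/m},\qquad I_\phi(P)=\max\{1,I_\phi^b(P),I_\phi^{\bar b}(P)\}.$$
It measures how far group $g$ lags even when it is given the larger model $\mathcal G_{\phi(m)}$. If $P$ is not clean, then $I_\phi^g(P)=L_g/L_{g'}$. On clean tasks, the imbalance takes the place of the undefined ratio of Bayes risks.

For $\tau_0>0$, let $\mathcal T_{\tau_0}(\mu)$ consist of the tasks in $\mathcal T(\mu)$ with $L_b,L_{\bar b}<\tau_0$. Thus $\mathcal T_1(\mu)=\mathcal T(\mu)$.

**Theorem 2 (Exact Asymptotic Disparity).**

*(a) Fix $\mu$ and $\tau_0>0$. For every learner consistent on $\mathcal T_{\tau_0}(\mu)$, there is one schedule $\phi$ such that, for all $P\in\mathcal T_{\tau_0}(\mu)$, both $g$, and all $K<I_\phi^g(P)$,*
$$\limsup_{n\to\infty}\ \mathbb P(\varepsilon_n^g>K)=1 .$$
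*Consequently, $\limsup_n\varepsilon_n^g\ge I_\phi^g(P)$ almost surely.*

*(b) For every schedule $\phi$, there is a universally consistent learner $\mathcal A_\phi$ such that, on every task $P$ and for both $g$,*
$$\limsup_{n\to\infty}\rho_n^g\le\max\{1,I_\phi^g(P)\}\quad\text{almost surely.}$$

**Corollary 1 (Generic Unfairness).** *Let $\mu$ be non-atomic, and let a learner be consistent on $\mathcal T_{\tau_0}(\mu)$ for some $\tau_0>0$. On a generic clean task, for both $g$,*
$$\limsup_n\mathbb E[\varepsilon_n^g]=\infty\qquad\text{and}\qquad\limsup_n\varepsilon_n^g=\infty\ \text{ almost surely.}$$
*In particular, $a_{\bar b}(h_n)/a_b(h_n)$ almost surely has lower limit $0$ and upper limit $\infty$.*

These results have three implications.

- *A complete description of achievable guarantees.* Assign any tolerance $K(P)\in[1,\infty]$ to each task in $\mathcal T(\mu)$. Some universally consistent learner satisfies $\limsup_n\max_g\rho_n^g\le K(P)$ almost surely on all these tasks if and only if $I_\phi\le K$ for some schedule $\phi$.
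- *Unfairness is pervasive.* For consistent learners, the bound $1/4$ of [23] becomes $\infty$. The task no longer depends on $n$, and the exceptions form a meagre set. Appendix D shows that several natural strengthenings are false.
- *Absolute constraints do not help.* Suppose a learner's risk converges to the least risk among all rules with $|a_b-a_{\bar b}|\le\Delta$, for a fixed $\Delta>0$. The Bayes rule is feasible on $\mathcal T_\Delta(\mu)$, so Corollary 1 applies, however small $\Delta$ is.

**Remark 1 (A family with optimal ratio exactly 2).** Let each group be a uniformly distributed copy of $[0,1)$. For each Borel $u:[0,1)\to\{0,1\}$, label group $\bar b$ by $u(x)$. Label group $b$ by $u(2x)$ on $[0,1/2)$ and by $0$ elsewhere. On this family of clean tasks, a universally consistent learner can guarantee $\limsup_n\max_g\rho_n^g\le2$, and none can guarantee a smaller constant.

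#### 2.3.1 Fairness vs. Convergence Rates

Since a bounded ratio is unattainable, we next let the tolerance grow. For a histogram rule $f$ and $\tau\in(0,1/4]$, define the *simple task* $Q_{f,\tau}\in\mathcal T(\mu)$ as follows. Labels are given by $f$, and those in group $\bar b$ are then flipped with probability $\tau$. Thus $L_b=0$ and $L_{\bar b}=\tau$.

**Theorem 3 (Price of a Tolerance).** *Let $\mu$ be non-atomic, and let $K_n\ge1$ satisfy $c_nK_n\to0$.*

*(a) Suppose a learner, consistent or not, has $\varepsilon_n^{\bar b}=O_P(K_n)$ on each task in a non-meagre subset of $\mathcal C(\mu)$. Then there are a histogram rule $f$ and $\kappa>0$ such that, for all sufficiently small $\tau>0$,*
$$\liminf_{n\to\infty}K_n\big(\mathbb E[a(h_n)]-L\big)\ge\kappa\tau\qquad\text{on }Q_{f,\tau}.$$
*If the hypothesis holds on all of $\mathcal C(\mu)$, such rules $f$ are dense.*

*(b) Some universally consistent learner has expected excess risk at most $e^{-\sqrt n/8}$ on each simple task, for all large $n$. Flipping its predictions with probability $1/(K_n+1)$ ensures $\max_g\rho_n^g\le K_n$ on every task and sample, and adds at most $1/K_n$ to the risk.*

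**An exponential bottleneck.** Take $K_n=\log n$ for $n\ge3$, and $c_n=1/n$. Without a fairness requirement, the expected excess risk on each simple task stays below $\nu$ after $O(\log^2(1/\nu))$ samples. If the ratio must be $O_P(\log n)$ on clean tasks, some fixed simple task needs $e^{\Omega(1/\nu)}$ samples. If the ratio must be $O_P(1)$, the excess risk on some simple task never vanishes.

**The role of the floor.** The rate is set by the tolerance. The floor only determines whether the requirement has any force. If $\inf_n c_nK_n>0$, then every learner satisfies $\varepsilon_n^g\le1/c_n=O(K_n)$.

### 2.4 Fairness with Limited Model Classes

We now request fairness only on a prescribed family $\mathcal F$ of clean tasks. Say that $\mathcal F$ admits *bounded disparity* if some universally consistent learner has $\varepsilon_n^g=O_P(1)$ for both groups on each of its tasks. Say that it admits *parity* if some universally consistent learner has $\rho_n^g\to1$ almost surely on each of them. Parity implies bounded disparity. Remark 1 shows that the converse can fail, but it holds in two important cases.

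**Corollary 2 (Fixed Marginal).** *Let $\mathcal F=\mathcal F_b\times\mathcal F_{\bar b}\subseteq\mathcal C(\mu)$, where $\mathcal F_g$ is a nonempty set of labelings of $\mathcal X_g$. The following are equivalent:*

1. *$\mathcal F$ admits bounded disparity.*
2. *$\mathcal F$ admits parity.*
3. *There is a positive sequence $r_m\to0$ such that $A_g(m;f)=O(r_m)$ for each $f\in\mathcal F$ and both $g$.*

A task, with any marginal, is *realizable* by a class $\mathcal H$ if $\inf_{h\in\mathcal H}a(h)=0$. The class is *universal Glivenko–Cantelli* if, under every distribution on $\mathcal X$, empirical means converge almost surely to their expectations uniformly over $\mathcal H$.

**Theorem 4 (All Marginals).** *Let $\mathcal H$ be a nonempty countable class of $\{0,1\}$-valued rules. The following are equivalent:*

1. *The tasks realizable by $\mathcal H$ admit bounded disparity.*
2. *They admit parity.*
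3. *$\mathcal H$ is universal Glivenko–Cantelli.*

Theorem 3 of [23] concerns classes too weak to fit a group. Theorem 4 identifies an obstruction for classes that are too rich. Countable VC classes admit parity, as do all countable classes on a countable domain. Finite unions of rational intervals in $[0,1)$ do not admit even bounded disparity.

## 3 Comparison with Prior Impossibility Results

**Population trade-offs.** Kleinberg et al. [17] and Chouldechova [9] show that different fairness criteria conflict. Pinzón et al. [20] construct tasks with no rule that is both fair and nontrivially accurate, and Cummings et al. [10] obtain a conflict under differential privacy. Corollary 1 concerns one criterion, on tasks where a perfect rule exists. The floored ratio, and the suggestion that it conflicts with consistency at an exponential sample cost, are due to Than [23].

**Finite-sample fair learning.** Guarantees under additive fairness constraints appear in [1], and minimax bounds for fair learning in [16, 25]. Work on multi-group learning bounds each group's risk separately under complexity assumptions [3, 6]. Chen et al. [8] decompose disparity into bias, variance and noise, and propose collecting more data. These results do not control the ratio of two vanishing risks. To our knowledge, the ratios compatible with consistency have not been characterized before.

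**Hardness of detecting noise.** Using finely varying labels to imitate noise is a classical idea; see Devroye [12] and, for Bayes error estimation, Antos et al. [2]. Barber [4] and Müller et al. [19] prove related limits on distribution-free inference. Those limits assume validity uniformly over tasks, as does Theorem 1. Theorems 2–4 need only task-by-task asymptotic guarantees.

**Topological methods.** We borrow the decomposition of a pointwise guarantee into countably many closed sets from the theory of consistent testing, notably Dembo and Peres [11]; see also [7, 13]. Freedman [14] and Belot [5] use Baire category to prove generic failure of inference. Our addition is to compress the closed sets into a single schedule and to match the resulting bound exactly. Theorem 4 also relies on van Handel's structure theorem [24].

**Mitigation.** Our learners use histogram rules, as in the theory of universal consistency begun by Stone [22]. They also use randomized post-processing [15, 21], a form of levelling down [18]. The new ingredient is the choice of level, which is the *easier* group's error under a *smaller* model. This level is low enough to preserve consistency and high enough to attain the optimal ratio.

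## 4 Conclusion

A consistent learner cannot be relatively fair on all tasks where the optimal rule is fair. Its best possible ratios are determined by the groups' approximation errors, and slowing the growth of the ratio slows learning by the reciprocal amount.

Our analysis covers two groups and binary classification, and its upper bounds use randomized rules. The main results are asymptotic, and compactness gives no explicit bound on the schedule in Theorem 2(a). It remains open to quantify when large ratios first appear for particular algorithms.

## 5 Broader Impact

Clean labels and a consistent algorithm do not by themselves justify a claim of relative fairness, so an audit may need repeating after retraining. The diverging ratios in Corollary 1 compare risks that both tend to zero, and their importance depends on the application. Our upper bounds add errors deliberately in order to establish tightness. They should not be read as a recommendation to do so in practice.

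## A Proofs for Tasks

Identify $\mathcal T(\mu)$ with $\{\eta\in L^2(\mu):0\le\eta\le1\}$. This is a bounded, closed, convex subset of a separable Hilbert space, so it is compact and metrizable in the weak topology. For each fixed rule $h$, the risk
$$a_g(h;\eta)=\int\big[h+(1-2h)\eta\big]\,d\mu_g\tag{1}$$
is weakly continuous in $\eta$. So is the finite minimum $A_g(m;\eta)$. On $\mathcal C(\mu)$, convergence in $d$ implies weak convergence.

**Lemma 1.** *For every learner and all $n,g$ and $K,q>0$, the set $\{\eta\in\mathcal T(\mu):\mathbb P_\eta(\varepsilon_n^g\le K)\ge q\}$ is weakly closed.*

*Proof.* Let $\eta_j\to\eta$ weakly. Let $\lambda$ be the product of $(\mu\otimes\text{counting measure on }\{0,1\})^n$ with the law of the seed. This finite measure satisfies $\mathbb P_\zeta\le\lambda$ for every $\zeta\in\mathcal T(\mu)$.

Weak convergence gives $\mathbb P_{\eta_j}(E)\to\mathbb P_\eta(E)$ when $E$ is a product of events concerning the individual examples and the seed. Every measurable event can be approximated in $\lambda$-measure by finite disjoint unions of such products. Since all the laws are bounded by $\lambda$, the convergence holds for every fixed $E$.

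Let $E_\zeta$ be the set of samples and seeds for which
$$a_g(h_n;\zeta)\le K\max\{a_{g'}(h_n;\zeta),c_n\}.$$
By continuity of (1), a point outside $E_\eta$ is outside $E_{\eta_j}$ for all large $j$. Dominated convergence gives $\lambda(E_{\eta_j}\setminus E_\eta)\to0$. Hence
$$\limsup_j\mathbb P_{\eta_j}(E_{\eta_j})\le\lim_j\big[\mathbb P_{\eta_j}(E_\eta)+\lambda(E_{\eta_j}\setminus E_\eta)\big]=\mathbb P_\eta(E_\eta).\qquad\square$$

**Lemma 2.** *Let $\eta\in\mathcal T(\mu)$, and suppose $\mu_g$ is non-atomic whenever $L_g>0$. There are clean tasks $f_j\to\eta$ weakly such that $f_j=\eta$ on each group with $L_g=0$, and*
$$a_g(h;f_j)=a_g(h;\eta)\qquad\text{for all }h\in\mathcal G_j\text{ and both }g.\tag{2}$$

*Proof.* On a group with $L_g=0$, put $f_j=\eta$. In each remaining cell $C\in\Pi_j$, use non-atomicity to choose a subset of measure $\int_C\eta\,d\mu$, and let $f_j$ be its indicator there. Then $f_j-\eta$ is orthogonal to every function constant on the cells of $\Pi_j$, which gives (2). The union over $j$ of these function spaces is dense in $L^2(\mu)$, and $f_j-\eta$ is uniformly bounded. Weak convergence follows. $\square$

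*Proof of Theorem 1.* The guarantee holds on a weakly closed set by Lemma 1. That set contains $\mathcal C(\mu)$, which is weakly dense by Lemma 2. On the event $\varepsilon_n^g\le K$, we have
$$L_g\le a_g(h_n)\le K\max\{a_{g'}(h_n),c_n\}.$$
If $L_g>Kc_n$, this forces $a_{g'}(h_n)\ge L_g/K$. $\square$

## B Proofs for Algorithms

### B.1 Proof of Theorem 2(a)

**Step 1: Sets on which the guarantee is uniform.** For a group $g$, a rational $K>0$ and an integer $N\ge1$, let $F_{g,K,N}$ consist of those $\eta\in\mathcal T(\mu)$ satisfying
$$\max\{A_b(N),A_{\bar b}(N)\}\le\tau_0-\frac1N,\qquad \mathbb P_\eta(\varepsilon_n^g\le K)\ge\frac1N\quad\text{for all }n\ge N.$$
By Lemma 1 and continuity of the approximation errors, this set is weakly compact.

The first condition places it inside $\mathcal T_{\tau_0}(\mu)$. On each of its tasks, consistency therefore gives
$$a_g(h_n)-K\max\{a_{g'}(h_n),c_n\}\longrightarrow L_g-KL_{g'}\quad\text{in probability.}$$
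For all $n\ge N$, the left side is nonpositive with probability at least $1/N$. Thus
$$L_g\le KL_{g'}\qquad\text{on }F_{g,K,N}.\tag{3}$$

**Step 2: From Bayes risks to approximation errors.** Fix $m$. The sets
$$V_j=\{\eta:A_g(j;\eta)<K(A_{g'}(m;\eta)+1/m)\}$$
are weakly open and increase with $j$. They cover $F_{g,K,N}$, because there (3) gives
$$A_g(j)\downarrow L_g\le KL_{g'}\le KA_{g'}(m).$$
By compactness, $F_{g,K,N}\subseteq V_j$ for some $j=j_{g,K,N}(m)$.

**Step 3: One schedule.** Enumerate the triples $(g,K,N)$ as $t_1,t_2,\dots$, and define
$$\phi(m)=\max\{m,j_{t_1}(m),\dots,j_{t_m}(m)\}.$$
For each triple, $\phi(m)\ge j_{g,K,N}(m)$ for all large $m$. Therefore
$$I_\phi^g\le K\qquad\text{on }F_{g,K,N}.\tag{4}$$

Now let $P\in\mathcal T_{\tau_0}(\mu)$ and $0\le K<I_\phi^g(P)$; negative $K$ is trivial. Choose a rational $K'$ with $K<K'<I_\phi^g(P)$. If $\limsup_n\mathbb P(\varepsilon_n^g>K)<1$, then $\liminf_n\mathbb P(\varepsilon_n^g\le K')>0$. Both approximation errors decrease to limits below $\tau_0$, so $P\in F_{g,K',N}$ for large $N$. This contradicts (4).

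Finally,
$$\mathbb P(\varepsilon_n^g>K\text{ infinitely often})\ge\limsup_n\mathbb P(\varepsilon_n^g>K)=1.$$
Letting $K$ increase to $I_\phi^g(P)$ along a sequence proves the almost sure statement. $\square$

### B.2 Proof of Theorem 2(b)

**Step 1: The learner.** Let $m=m_n$ be the largest positive integer $m\le n^{1/8}$ with $|\mathcal G_{\phi(m)}|\le n$. Every fixed integer is eventually eligible, so $m_n\to\infty$. If none is eligible, or a group has not been sampled, output $h_n\equiv1/2$ and set $\gamma_n=1/2$. Almost surely this happens only finitely often.

Write $\hat a_g$ for the empirical group risk, and $\hat A_g(j)$ for its minimum over $\mathcal G_j$. Let $\hat h$ be the majority vote in each cell of $\Pi_{\phi(m)}$. It satisfies $\hat a_g(\hat h)=\hat A_g(\phi(m))$ for both groups. Define the level
$$\gamma_n=\min\Big\{\frac12,\ \min_g\hat A_g(m)+\frac1m\Big\}.\tag{5}$$
On group $g$, output $h_n=(1-t_g)\hat h+t_g/2$, where
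$$t_g=\frac{\gamma_n-\hat a_g(\hat h)}{1/2-\hat a_g(\hat h)}\quad\text{if }\hat a_g(\hat h)<\gamma_n,\qquad t_g=0\quad\text{otherwise.}$$
Then $t_g\in[0,1]$ and $\hat a_g(h_n)=\max\{\hat A_g(\phi(m)),\gamma_n\}$.

**Step 2: Estimation error.** Put
$$e_n=\max_g\max_{h\in\mathcal G_{\phi(m)}}|\hat a_g(h)-a_g(h)|.$$
Group $g$ receives at least $np_g/2$ examples, except with probability at most $e^{-np_g/8}$. Conditioning on group memberships and applying Hoeffding's inequality gives
$$\mathbb P(e_n>n^{-1/4})\le\sum_g\big(e^{-np_g/8}+2ne^{-p_g\sqrt n}\big).$$
This is summable, so $m_ne_n\to0$ almost surely.

Let $\gamma_n^*$ be (5) with $A_g$ in place of $\hat A_g$. Since $\mathcal G_m\subseteq\mathcal G_{\phi(m)}$, we have $|\gamma_n-\gamma_n^*|\le e_n$. The fair coin has true and empirical risk $1/2$, so $|a_g(h_n)-\hat a_g(h_n)|\le e_n$. It follows that
$$\big|a_g(h_n)-\max\{A_g(\phi(m)),\gamma_n^*\}\big|\le2e_n.$$
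As $\gamma_n^*\ge1/m$ for $m\ge2$, we obtain, almost surely,
$$a_g(h_n)=(1+o(1))\max\{A_g(\phi(m)),\gamma_n^*\}.\tag{6}$$

**Step 3: Consistency and disparity.** The maximum in (6) lies between $L_g$ and $A_g(m)+1/m$. Hence $a_g(h_n)\to L_g$ almost surely. Equation (6) also gives
$$\rho_n^g\le(1+o(1))\max\{1,A_g(\phi(m))/\gamma_n^*\}.$$
We always have $A_g(\phi(m))\le\min\{1/2,A_g(m)\}$. So if $A_g(\phi(m))>\gamma_n^*$, then necessarily $\gamma_n^*=A_{g'}(m)+1/m$. Taking upper limits proves the claim. $\square$

### B.3 Proofs of Corollary 1 and Remark 1

**Lemma 3.** *Let $\mu_g$ be non-atomic and let $\phi$ be a schedule. For $k\ge2$, let $U_k$ be the set of $f\in\mathcal C(\mu)$ such that, for some $m\ge k$,*
$$A_g(\phi(m))>k\big(A_{g'}(m)+1/m\big)\quad\text{and}\quad A_g(\phi(m))>(1-1/k)A_g(m-1).\tag{7}$$
*Then a generic $f$ lies in $\bigcap_kU_k$, and hence has $I_\phi^g(f)=\infty$. The same holds within the space of clean tasks with any prescribed labeling of $\mathcal X_{g'}$.*

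*Proof.* Each $U_k$ is open by continuity. To prove density, take $f\in\mathcal C(\mu)$ and $0<r<1$. Choose $l$ and $h\in\mathcal G_l$ with $d(f,h)<r/2$, and choose $0<\tau<r/2$. Define $\eta=f$ on $\mathcal X_{g'}$ and $\eta=\tau+(1-2\tau)h$ on $\mathcal X_g$. Then $A_g(j;\eta)=\tau$ for every $j\ge l$.

Since $f$ is clean, there is $m>\max\{k,l\}$ with $k(A_{g'}(m;f)+1/m)<\tau$. Let $f'=f_{\phi(m)}$ be the clean task supplied by Lemma 2. It agrees with $f$ on $\mathcal X_{g'}$. By (2),
$$A_g(m-1;f')=A_g(\phi(m);f')=\tau,$$
so $f'\in U_k$. Also
$$d(f,f')\le d(f,h)+p_g\,a_g(h;f')<r/2+\tau<r.$$

Thus $U_k$ is open and dense. The construction leaves the labels on $\mathcal X_{g'}$ unchanged, so the same is true within the closed subspace in which those labels are prescribed. $\square$

*Proof of Corollary 1.* Take $\phi$ from Theorem 2(a), and apply Lemma 3 to each group. A generic clean task has $I_\phi^b=I_\phi^{\bar b}=\infty$. Theorem 2(a) gives the almost sure claim. The claim about expectations follows from $\mathbb E[\varepsilon_n^g]\ge K\,\mathbb P(\varepsilon_n^g>K)$ for every $K>0$. $\square$

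*Proof of Remark 1.* Let $\Pi_m$ consist of the dyadic intervals of length $2^{-m}$. Every task in the family has $A_b(m)=A_{\bar b}(m-1)/2$ for $m\ge2$. The schedule $\phi(m)=m+1$ gives $I_\phi^{\bar b}\le2$ and $I_\phi^b\le1/2$, so Theorem 2(b) achieves ratio $2$.

Conversely, fix any schedule. Apply Lemma 3 with $g=\bar b$, and let $u$ be the labeling of $\mathcal X_{\bar b}$ in a member of $\bigcap_kU_k$. The errors $A_{\bar b}$ depend only on $u$. By (7), for each $k$ there is $m\ge k$ with
$$\frac{A_{\bar b}(\phi(m))}{A_{\bar b}(m-1)/2+1/m}>\Big(\frac1{2(1-1/k)}+\frac1k\Big)^{-1}.$$
The task of the family indexed by $u$ therefore has $I_\phi^{\bar b}\ge2$. Theorem 2(a) excludes every smaller constant. $\square$

### B.4 Proof of Theorem 3

**Part (a).** For $N\ge1$, let
$$F_N=\{\eta\in\mathcal T(\mu):\mathbb P_\eta(\varepsilon_n^{\bar b}\le NK_n)\ge1/2\ \text{ for all }n\ge N\}.$$
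Each $F_N$ is weakly closed by Lemma 1, so $F_N\cap\mathcal C(\mu)$ is closed in the metric $d$. Every task with $\varepsilon_n^{\bar b}=O_P(K_n)$ lies in some $F_N$.

Let $W$ be the union of the interiors of the sets $F_N\cap\mathcal C(\mu)$ in $\mathcal C(\mu)$. The boundary of a closed set is nowhere dense, so the clean tasks in $\bigcup_NF_N$ outside $W$ form a meagre set. The hypothesis therefore makes $W$ nonempty. If it holds on all clean tasks, $W$ is dense.

Since $W$ is open, histogram rules are dense in it. Take any such rule $f\in W$. Choose $N$ and $r>0$ so that $F_N$ contains every clean task within distance $r$ of $f$. For $\tau<\min\{r,1/4\}$, Lemma 2 provides clean tasks $f_j\to Q_{f,\tau}$ weakly. For all large $j$, (2) gives
$$d(f,f_j)=a(f;f_j)=p_{\bar b}\tau<r.$$
Hence $f_j\in F_N$, and weak closedness gives $Q_{f,\tau}\in F_N$.

On this task, every rule has $a_{\bar b}\ge\tau$. For $n\ge N$, with probability at least $1/2$,
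$$\max\{a_b(h_n),c_n\}\ge\frac{\tau}{NK_n}.$$
The right side exceeds $c_n$ for large $n$, so the bound then applies to $a_b(h_n)$. Since $a(h_n)-L\ge p_ba_b(h_n)$, the result follows with $\kappa=p_b/(2N)$.

**Part (b).** Let $m_n$ be the largest $m\le n$ such that $|\mathcal G_m|\le n$ and every cell of $\Pi_m$ has $\mu$-mass either $0$ or at least $n^{-1/2}$. This is defined for large $n$, and $m_n\to\infty$. Output the majority vote in each cell. The deviation bound in Step 2 of Section B.2, together with $A_g(m_n)\to L_g$, proves universal consistency.

Consider $Q_{f,\tau}$, with $n$ large enough that $f\in\mathcal G_{m_n}$. Fix a cell of mass $w\ge n^{-1/2}$. Let $\xi_i=0$ if example $i$ misses the cell. Otherwise, let $\xi_i=1$ if its label agrees with $f$, and $\xi_i=-1$ if it does not. The flip probability is at most $1/4$, so
$$\mathbb E[2^{-\xi_i}]\le1-w+w\Big(\frac34\cdot\frac12+\frac14\cdot2\Big)=1-\frac w8.$$
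By Markov's inequality, the vote differs from $f$ with probability at most
$$\mathbb P\Big(\sum_i\xi_i\le0\Big)\le(1-w/8)^n\le e^{-\sqrt n/8}.$$
As $f$ is a Bayes rule, the expected excess risk is at most $\mathbb E[\mu(h_n\ne f)]\le e^{-\sqrt n/8}$.

Flipping predictions with probability $s=1/(K_n+1)\le1/2$ changes a risk $a$ into $s+(1-2s)a\in[s,1-s]$. The ratio is then at most $(1-s)/s=K_n$, and the risk increases by at most $s$. $\square$

## C Proofs for Model Classes

*Proof of Corollary 2.* Statement 2 implies statement 1. If statement 3 holds, choose a schedule with $r_{\phi(m)}\le m^{-2}$. Both imbalances $I^g_\phi$ vanish on $\mathcal F$, and Theorem 2(b) gives statement 2.

Suppose statement 1 holds. By Theorem 2(a), some schedule has $I_\phi<\infty$ throughout $\mathcal F$. Fix $f^0\in\mathcal F$, and put
$$s_m=A_b(m;f^0)+A_{\bar b}(m;f^0)+1/m,$$
which tends to $0$. For $f\in\mathcal F$, the labeling equal to $f$ on $\mathcal X_g$ and to $f^0$ on $\mathcal X_{g'}$ belongs to $\mathcal F$. Its imbalance is finite, so $A_g(\phi(m);f)=O(s_m)$.

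For large $j$, let $\psi(j)=\max\{m:\phi(m)\le j\}$. Then $\psi(j)\to\infty$ and
$$A_g(j;f)\le A_g(\phi(\psi(j));f)=O(s_{\psi(j)}).$$
This is statement 3 with $r_j=s_{\psi(j)}$. $\square$

**Lemma 4.** *There is a learner $\mathcal B$ such that, on every task and for both groups, $\rho_n^g\to1$ and $a_g(h_n)\to\max\{L_b,L_{\bar b}\}$ almost surely.*

*Proof.* Use the learner of Section B.2 with $\phi(m)=m$, replacing $\min_g$ by $\max_g$ in (5). Both empirical group risks now equal $\gamma_n$, and the true risks are within $e_n$ of it. Almost surely, $m_ne_n\to0$, $\gamma_n\ge1/m_n$ eventually, and $\gamma_n\to\max_gL_g$. $\square$

We use two published results.

- *Van Handel [24, Theorem 1.3], specialized to indicators.* If a countable class of Borel $\{0,1\}$-valued functions on a standard Borel space is not universal Glivenko–Cantelli, then it contains a sequence $(u_j)$ for which $x\mapsto(u_j(x))_j$ maps onto $\{0,1\}^{\mathbb N}$.
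- *Jankov–von Neumann* (see Kechris, *Classical Descriptive Set Theory*, Theorems 18.1 and 21.10). A Borel surjection between standard Borel spaces has a universally measurable right inverse.

*Proof of Theorem 4.* Again, statement 2 implies statement 1.

**3 implies 2.** Fix any schedule $\phi$. Run $\mathcal B$ if some member of $\mathcal H$ fits the sample without error, and run $\mathcal A_\phi$ otherwise.

On a realizable task, the probability that no member fits the first $n$ examples is at most $\inf_{h\in\mathcal H}n\,a(h)=0$. Thus $\mathcal B$ is almost surely always used. The task is clean, so Lemma 4 gives both parity and consistency.

On any other task, apply the Glivenko–Cantelli property to the law of $x$ given each label of positive probability. Together with convergence of the label frequencies, this shows that empirical risks converge almost surely to true risks, uniformly over $\mathcal H$. Since $\inf_{h\in\mathcal H}a(h)>0$, the learner eventually always runs $\mathcal A_\phi$, and is consistent.

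**1 implies 3.** Suppose $\mathcal H$ is not universal Glivenko–Cantelli. Then neither is its restriction to some group $\mathcal X_g$, since otherwise we could apply the property within each group. Van Handel's theorem gives $u_1,u_2,\dots\in\mathcal H$ such that $\Phi(x)=(u_j(x))_j$ maps $\mathcal X_g$ onto $\{0,1\}^{\mathbb N}$.

Fix $x_0\in\mathcal X_{g'}$. Passing to a subsequence preserves surjectivity, so we may assume that $u_j(x_0)=y_0$ for all $j$. Let $s$ be a universally measurable right inverse of $\Phi$. Enumerate the finite unions of dyadic intervals in $[0,1)$ as $D_1,D_2,\dots$, and define
$$\iota(t)=s\big((\mathbf 1_{D_j}(t))_j\big),\qquad t\in[0,1).$$
This map is Lebesgue measurable and satisfies $u_j\circ\iota=\mathbf 1_{D_j}$. The sets $D_j$ separate points, so $\iota$ is injective. The image $\mu_g$ of Lebesgue measure under $\iota$ is therefore non-atomic. Put $\mu=(\mu_g+\delta_{x_0})/2$.

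For every Borel labeling $f$ with $f(x_0)=y_0$,
$$\inf_j\mu(f\ne u_j)=\tfrac12\inf_j\mathrm{Leb}(f\circ\iota\ne\mathbf 1_{D_j})=0.$$
All these tasks are thus realizable. Given any universally consistent learner, take its schedule for $\mu$ from Theorem 2(a). By the last assertion of Lemma 3, one of these tasks has $I_\phi^g=\infty$. On that task, $\varepsilon_n^g$ is not bounded in probability. Hence statement 1 fails. $\square$

## D Justification for the Form of the Lower Bound

Corollary 1 cannot be strengthened in any of the following ways.

- **Consistency on clean tasks alone is insufficient.** The learner $\mathcal B$ is consistent on every clean task, and its ratio tends to $1$. Some requirement on noisy tasks is therefore necessary, although the noise may be arbitrarily small.

- **The floor cannot stay bounded away from zero.** If $\inf_nc_n>0$, every consistent learner has $\mathbb E[\varepsilon_n^g]\to0$ on each clean task.

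- **There is no universal rate of divergence.** For any $K_n\ge1$ tending to infinity, the flipped learner of Theorem 3(b) is universally consistent and always has ratio at most $K_n$. Its construction does not involve the floor.

- **The upper limit cannot be replaced by a limit.** Let $\gamma_n$ be the level used by $\mathcal B$. Set $T_0=0$ and $T_j=\inf\{n>T_{j-1}:\gamma_n\le1/j\}$. Run $\mathcal B$ at the times $T_j$, and $\mathcal A_\phi$ at all other times. Since $\gamma_n\to\max_gL_g$ almost surely, only finitely many $T_j$ are finite on a task that is not clean. On a clean task all of them are finite, and both learners have risk tending to $0$ almost surely. The combined learner is therefore universally consistent, and $\rho_{T_j}^g\to1$ almost surely on every clean task.

- **"Generic" cannot be replaced by "almost every" under a fixed prior.** Let $\pi$ be a Borel probability measure on $\mathcal C(\mu)$. Since $A_g(j;f)\to0$ for each $f$, some schedule satisfies
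$$\pi\{f:\max_gA_g(\phi(m);f)>m^{-2}\}\le2^{-m}\quad\text{for all }m.$$
By the Borel–Cantelli lemma, both imbalances $I^g_\phi$ vanish for $\pi$-almost every $f$. The learner $\mathcal A_\phi$ attains parity on those tasks.
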